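\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{defi}{Definition}
\newenvironment{pf}{\par\noindent\emph{Proof.} }{\hfill$\Box$\par\medskip}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\eps}{\varepsilon}
\newcommand{\G}{\mathcal G}

\begin{document}
\title{A Deterministic Truthful Polylogarithmic Approximation for Emergency Demand Response with Multi-Minded Tenants}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In emergency demand response, the operator of a colocation data center must shed $W$ units of energy. It buys reductions from $n$ tenants and covers any shortfall with backup storage at a fixed unit price. Chen et al.\ gave a deterministic truthful FPTAS for tenants with a single offer and left multi-minded tenants open. We consider tenants who explicitly list up to $k$ alternative offers with private integer sizes and costs, where $k$ is public and the operator may buy more than $W$. We give a deterministic, truthful and individually rational mechanism that runs in polynomial time and has approximation ratio $\log^{O(1)}(nk\log W)$. The ratio holds on every instance and does not depend on the costs or the backup price. The mechanism offers each tenant a menu of payments. Its main tool is an explicit hat-guessing strategy that samples from many overlapping classes of tenants, although no tenant's label depends on her own bid. The exponents in the ratio and the running time are very large, and a constant ratio remains open.
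\end{abstract}

\begin{IEEEkeywords}
Emergency Demand Response; Knapsack Cover; Multi-Minded Agents; Mechanism Design; Derandomization
\end{IEEEkeywords}

\section{Introduction}

During a grid emergency, a colocation data center may be required to cut its consumption by a fixed amount. The servers belong to the tenants, so the operator runs a reverse auction for reductions and falls back on backup energy storage (BES). Zhang et al.~\cite{zhang} gave a $2$-approximation for this auction that is truthful in expectation. Chen et al.~\cite{chen} gave a deterministic truthful FPTAS. Both mechanisms allow one offer per tenant. A tenant who can slow her servers, postpone some jobs or shut down entirely has several alternatives, each with its own size and cost. Chen et al.\ name such multi-minded agents as an open problem.

The optimization problem still has an FPTAS, but the usual routes to truthfulness fail. Monotonicity no longer suffices. Optimizing over a restricted range of outcomes works for selling identical items~\cite{dn}, but not for buying them. If the range omits some way of splitting $W$ among the tenants, that split may be the only one of cost zero, and the ratio is unbounded~\cite{dr,ms}. We know of no published deterministic truthful polynomial-time mechanism for this problem with a nontrivial worst-case ratio.

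Our contribution is the following result.

\begin{theorem}\label{thm:main}
Let each of $n$ tenants list at most $k$ alternative offers with private integer sizes and costs, where $k$ is public. Let BES be available at a public unit price, and let the operator be free to exceed the target $W$. There is a deterministic, truthful and individually rational mechanism whose running time is polynomial in $n$, $k$ and the length of the numbers, and whose social cost is at most $\log^{O(1)}(2nk\log 4W)$ times the optimum.
\end{theorem}

Each tenant chooses from a menu computed from the other bids, which makes the mechanism truthful. The difficulty is to coordinate the choices. If many tenants are nearly tied, slightly generous menus make all of them supply, and slightly stingy menus make none of them supply.

We therefore use two layers. The first layer adds up VCG-like menus for auxiliary problems in which offers that many tenants can make are also available as deeply discounted virtual items. It buys the rare offers that are needed and pays almost nothing for common ones. The second layer replaces the virtual items by real supply. It gives an extra payment to a small sample of tenants, chosen by a deterministic lottery.

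Section~\ref{sec:ps} states the problem and Section~\ref{sec:mech} constructs the mechanism. Section~\ref{sec:impl} treats its implementation, and Section~\ref{sec:perf} proves the ratio. Sections~\ref{sec:rw} and~\ref{sec:conc} contain related works and conclusions.

\section{Problem Statement}\label{sec:ps}

The positive integers $n,k,W$ and the BES price $\alpha$ are public. We absorb the power usage effectiveness factor of~\cite{chen} into the sizes. Tenant $i$ has the offer $(0,0)$ and at most $k$ private offers $(s,b)$, with integers $0\le s\le W$ and $b\ge0$. Her cost for supplying $x$ and her largest supply at cost $t$ are
\[
c_i(x)=\min\{b:(s,b)\text{ is an offer},\ s\ge x\},\qquad q_i(t)=\max\{x:c_i(x)\le t\},
\]
where $\min\emptyset=\infty$. We treat BES as participant $0$, with $c_0(x)=\alpha x$. All participants supply integers in $[0,W]$. If the tenants supply $X_1,\dots,X_n$, the \emph{social cost} is
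\[
\sum_{i=1}^n c_i(X_i)+\alpha\Big(W-\sum_{i=1}^nX_i\Big)^+ .
\]
Its minimum is $\OPT$. A tenant's utility is her payment minus her true cost.

\begin{defi}
A mechanism is \emph{truthful} if reporting her true offers maximizes each tenant's utility, whatever the others report. It is \emph{individually rational} if this utility is never negative.
\end{defi}

For real $z\ge0$, let $F_i(z)$ be the least cost at which the participants other than $i$ supply at least $W-z$. A solution attaining it is a \emph{completion}. Let $D(v)$ be $W$ minus the largest total supply of cost at most $v$. Thus $D(v)\ge1$ for $v<\OPT$.

\section{Approximated Truthful Mechanism}\label{sec:mech}

We construct for each tenant $i$ a \emph{menu} $p_i$ from the other bids. It is a sum of nondecreasing functions that vanish at $0$. She supplies the largest maximizer $X_i$ of $p_i-c_i$, which is one of her offer sizes, and is paid $p_i(X_i)$. In particular, if $z<y$ and a single summand rises by more than $c_i(y)-c_i(z)$ from $z$ to $y$, then $X_i\ne z$.

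\subsection{Parameters and Rankings}

Logarithms are binary. Let $L=\lceil C_0\log(2nk\log4W)\rceil$ and $P=2^L$. Let $K$ be the power of two in $[200L,400L)$, and put $\beta=1+1/K$ and $M=K^{10}$. In the chain
\begin{equation}\label{eq:chain}
K,\ Z_0,\ 1/\kappa_1,\ \zeta_1,\ Z_1,\ N_1,\ \Gamma,\ 1/\kappa_2,\ \Lambda,\ 1/\kappa_3,\ 1/\eps,\ \zeta_2,\ Z_2,\ N
\end{equation}
each number is the $100$th power of the previous one. Hence $N=L^{O(1)}$, and we can fix the absolute constant $C_0$ so that $P\ge(nkN\log4W)^{10}$. Inequalities between parameters that we use without comment follow from this bound and~\eqref{eq:chain}.

A \emph{scale} is a power of two in $[1/P,2\alpha W]$. A \emph{level} is an integer power of $\beta$. A range of ratio $P^{20}$ contains fewer than $K^2$ levels.

For a level $\tau$, let $\sigma_j(\tau)$ be $q_j(\tau)-q_j(\tau/K)$ rounded down to a power of $\beta$, with $0$ left unchanged. It measures how much tenant $j$ can add for a cost of about $\tau$. Her \emph{key} is $(a+1)n+j$ if $\sigma_j(\tau)=\beta^a$, and $j$ if $\sigma_j(\tau)=0$. Keys are distinct and less than $P$, and decreasing key order is the \emph{$\tau$-ranking}. Let $\mathrm{key}_r$ be the $r$th largest key, or $0$ if there is none.

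A \emph{view} is an integer $\omega\in[3,M-2]$. For a power of two $m\ge4M$, the \emph{threshold} of $(\tau,m)$ is the integer in
\[
I_\omega=[\mathrm{key}_{m+\omega},\,\mathrm{key}_{m-\omega}]
\]
that is divisible by the highest power of two. It is $0$ if $0\in I_\omega$, as happens for $m\ge P$. Read as a key, the threshold encodes a size $s(\tau,m)$, with $0$ encoding size $0$. This size is nonincreasing in $m$.

The \emph{class} $C(\tau,m)$ consists of the tenants whose keys are at least the threshold. It contains the first $\min(n,m-M)$ tenants of the ranking and has at most $m+M$ members. Each member has $\sigma_j(\tau)\ge s(\tau,m)$. If $s(\tau,m)>0$, there are at least $m/2$ members.

The menu of tenant $i$ uses thresholds computed with her bid removed. She \emph{certifies} a threshold if the values so computed for $\omega-1$ and $\omega+1$ agree.

\begin{lemma}\label{lem:view}
A certified threshold equals the threshold computed from all bids. For every range of levels of ratio at most $P^{20}$, some view is \emph{stable}: every tenant certifies every threshold in the range.
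\end{lemma}
\begin{pf}
Removing a bid shifts ranks by at most one. So the intervals $I'$ computed without $i$ satisfy
$I_{\omega-2}\subseteq I'_{\omega-1}\subseteq I_\omega\subseteq I'_{\omega+1}\subseteq I_{\omega+2}$.
If two nested intervals select the same integer, so does every interval between them. As $\omega$ grows, a threshold changes at most $L+1$ times, since each change increases the power of two dividing it. There are fewer than $K^3$ pairs $(\tau,m)$ with $m\le P$. Hence for some view no threshold changes between $\omega-2$ and $\omega+2$.
\end{pf}

\subsection{Deterministic Lotteries}

We need to sample from classes without using a tenant's own bid to decide her status. The samples must also be disjoint, because two extra payments together could attract many more tenants than either one. We begin with a hat-guessing rule in the spirit of~\cite{afghis}.

\begin{lemma}\label{lem:label}
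Given a sequence of colors $a_1,a_2,\ldots\ge0$, one can give each position an integer \emph{label} that does not depend on its own color, with two properties. The positions of color $0$ receive consecutive labels, in order. For each color $b>0$ and modulus $\mu$, at most $2n_b/\mu+1$ positions of color $b$ have a label divisible by $\mu$, where $n_b$ counts the positions with color in $(0,b]$.
\end{lemma}
\begin{pf}
Let $r_A(i)$ count the positions before $i$ with color in $A$. The label of $i$ is
\[
\#\{j<l:\ j,l\ne i,\ a_j<a_l\}+r_{\{0\}}(i)-r_{(0,\infty)}(i).
\]
If $a_i=b$, the first summand equals $r_{(b,\infty)}(i)-r_{[0,b)}(i)$ plus a number that is the same for all positions of color $b$. Up to this number, the label is $r_{\{0\}}(i)$ if $b=0$, and $-r_{\{b\}}(i)-2r_{(0,b)}(i)$ if $b>0$. The latter values are distinct and span at most $2n_b$.
\end{pf}

\emph{Epoch} $\nu$ consists of the scales in $[P^{2\nu},P^{2\nu+2})$. Its \emph{range} consists of the levels in $[P^{2\nu-5},P^{2\nu+5}]$. A \emph{lottery} of this epoch has a view, a class $C=C(\tau,m)$ with $\tau\in[P^{2\nu-3},P^{2\nu+3}]$, a sample size $w$ and a depth. The depth, which takes at most $L$ values, divides the tenant indices into dyadic intervals of equal length, called \emph{cells}.

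There are two kinds of lottery. The first kind has $(\zeta,Z)=(\zeta_1,Z_1)$ and $w=Z_1^4$. The second has $(\zeta,Z)=(\zeta_2,Z_2)$, and $w$ is a positive power of $Z_2^4$. In both, $(m,w)$ must be \emph{admissible}:
\[
m=wZ^{4a}\le n/2,\qquad a\ge1,\qquad a\equiv\nu\pmod 2 .
\]
Section~\ref{sec:menu} fixes a public list with at most $\zeta$ lotteries of each kind per epoch, in which every lottery occurs at all depths. For each kind fix a prime $\pi\in[\zeta^5,2\zeta^5]$ and put $B=\zeta^3\pi^2$. Lotteries of the same kind and epoch get distinct directions in the plane $\mathbb F_\pi^2$.

Fix a lottery. For a power of two $m'\in[4M,P]$, let $U(m')$ be the union of the classes $C(\tau',m')$ over the range of the epoch. These sets are nested, $|U(m')|\le2K^2m'$, and $U(P)$ contains everyone. A cell $I$ is a \emph{candidate} if $|I\cap C|\ge B-1$. It is \emph{good} if $|I\cap C|\ge B$ and
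\begin{equation}\label{eq:light}
|I\cap U(m')|\le\zeta Bm'/m\quad\text{for all }m'.
\end{equation}
Good cells have color $0$. Any other candidate has as its color the least $m'$ with $I\cap U(m')\ne\emptyset$. Label the candidates by Lemma~\ref{lem:label}.

If $r$ members of $U(2m)$ have indices smaller than $j$, then $j$ lies in \emph{block} $\lfloor r/\zeta^3\rfloor$. This number modulo $\pi^2$ identifies her \emph{point} in $\mathbb F_\pi^2$. Within each cell, give a line in the lottery's direction color $0$ if it carries at least $B/(2\pi)$ members of $C$ from that cell, and color $1$ otherwise. Label these $\pi$ lines by Lemma~\ref{lem:label}.

The lottery \emph{flags} tenant $i$ in cell $I$ if:
\begin{enumerate}
\item she certifies all thresholds in the range, and $I\setminus\{i\}$ contains at least $B-1$ members of $C$ and satisfies~\eqref{eq:light};
\item the label of $I$ is divisible by $m/w$; and
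\item the label of her line, computed as if $i\in U(2m)$, is divisible by $\lfloor\pi/(6\zeta)\rfloor$.
\end{enumerate}
None of these tests uses her bid. Lotteries with smaller $w$ have higher priority. For equal $w$, those with larger $m$ do. A tenant \emph{wins} a lottery if it flags her and no other lottery of equal or higher priority, in the same or an adjacent epoch, flags her. She thus wins at most one lottery in any two adjacent epochs.

\begin{lemma}\label{lem:lottery}
(a) For each level in its range and each $r$, a lottery flags at most $Z(wr/m+1)$ of the first $r$ tenants of that level's ranking.

(b) If its view is stable on its range, then at some depth at least $w/Z$ members of $C$ win it and lie in good cells.
\end{lemma}
\begin{pf}
Call a cell \emph{active} if one of its tenants passes tests 1 and 2. There are at most $4m/B$ candidates and $L+1$ colors. By Lemma~\ref{lem:label}, at most $(L+1)(8w/B+1)\le w$ cells are active. Each contains at most $\zeta Bm'/m+1$ members of $U(m')$.

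(a) The first $r$ tenants lie in some $U(m')$ with $m'\le4r+4M$. If $\zeta Bm'/m\ge1$, at most $2\zeta Bwm'/m$ of them are flagged. Otherwise an active cell that meets $U(m')$ does so in one tenant and has color in $(0,m']$. At most $|U(m')|$ cells have such colors, so at most $L(4K^2wm'/m+1)$ of them are active. Both bounds imply the claim.

(b) Suppose there are $x$ minimal dyadic intervals with at least $B$ members of $C$. Each has fewer than $2B$. Every other member lies in a child, with fewer than $B$ members, of an ancestor of one of these intervals. Hence $m/2\le|C|\le2xBL$. So at some depth at least $m/(4BL^2)$ cells have $B$ members or more. At most $2LK^2m/(\zeta B)$ cells violate~\eqref{eq:light}, so at least half of these cells are good. Consequently at least $A=w/(BK^2)$ good cells pass test 2. Call them \emph{elected}.

We discard elected cells that are affected by lotteries of higher priority. Primes denote the parameters of such a lottery. Note that $C\subseteq U'(2m)$.

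First let $w'<w$, so that our lottery is of the second kind and $w'\le w/Z_2^3$. An active cell of the other lottery contains at most $2\zeta'B'm/m'+1$ members of $C$. Since cells are dyadic, it meets at most $2\zeta'B'm/(m'B)+2$ of our good cells. These are consecutive, so at most $2\zeta'B'w/(m'B)+3$ of them are elected. The other lottery has at most $w'$ active cells, and $w'/m'\le(Z')^{-4}$. Summing over at most $3\zeta'$ lotteries of each kind, we discard fewer than $A/4$ cells.

Next let $w'=w$ and $m'\ge Z^4m$. By (a), all such lotteries together flag at most $3\zeta Z(2w/Z^4+1)<A/4$ members of $C$. Discard the cells of these members.

It remains to find a winner in each remaining elected cell $I$. The cell has at most $2\zeta B$ members of $U(2m)$, so each point receives at most $3\zeta$ blocks and $3\zeta^4$ members of $C$. Lines of color $1$ carry fewer than $B/2$ members in total. Hence at least $\pi/(6\zeta)$ lines have color $0$, and one of them passes test 3. All its members of $C$, at least $\zeta^3\pi/2$ of them, are flagged.

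A competing lottery of equal priority has the same kind and, by parity, the same epoch. Its set $U'(2m)$ differs from $U(2m)$ in at most $2MK^2\le\zeta$ tenants. So a tenant has the same point in all these lotteries unless she is within $\zeta$ places of an end of her block. This excludes at most $6\zeta^2\pi$ members of our line.

The class of a competing lottery lies in $U(2m)$, so at most $3\zeta$ of its active cells meet $I$. Members of $C$ lie in $U'(2m)$, so test 3 gives them the true line labels. By Lemma~\ref{lem:label}, at most $40\zeta$ lines pass this test in each such cell, and each meets our line in one point. The competing lotteries therefore flag at most $\zeta\cdot3\zeta\cdot40\zeta\cdot3\zeta^4$ further members. Since $6\zeta^2\pi+360\zeta^7<\zeta^3\pi/2$, a winner remains. In all there are at least $A/2\ge w/Z$ winners.
\end{pf}

\subsection{Potentials}

A \emph{potential} is an auxiliary covering problem. It has a view, a scale $v$, a \emph{shift} $d\in[0,2W]$, and either no catalog or a \emph{catalog} $g\in\{1,2,3\}$. Write $\kappa=\kappa_g$. The \emph{quota} $m(\tau)$ is the least power of two that is at least $N\max(1,v/\tau)$, except that $m(\tau)=N_1$ when $g=1$ and $\tau\ge v/4$. For each level $\tau\in[v/P,P^2v]$, the catalog has unlimited copies of a virtual \emph{item} of size $s_\tau=s(\tau,m(\tau))$ and price $\kappa\tau$. Items of size $0$ are ignored.

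A \emph{plan} consists of supplies $y_0,\dots,y_n$ and items of total size $Q$, with \emph{surplus}
\[
S=y_0+\dots+y_n+Q+d-W\ge0 .
\]
Its \emph{value} is the sum of its costs and prices, each rounded up to a multiple of $\delta=v/P^2$, plus the penalty
\[
\delta\cdot\#\{a\in\mathbb Z_{\ge0}:\ S<(1+1/n)^a\le2(n+3)W\}.
\]
The penalty and the rounding of the participants' costs add up to at most $\eps v/P$, which is less than any price. A rounded price is at most $2\kappa\tau$.

The \emph{reference} is a plan of least value that, subject to this, has the largest surplus. Tenant $i$ \emph{follows} the reference if $X_i\ge y_i-S/n$.

Let $H_i(z)$ be the least value of a plan in which $i$ supplies the real quantity $z\ge0$ for free. This is a nonincreasing right-continuous step function, and for every item
\begin{equation}\label{eq:smooth}
H_i(z)\le H_i(z+s_\tau)+2\kappa\tau .
\end{equation}
The \emph{term} of the potential with \emph{bound} $u$ and \emph{guard} $e$ is the function
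\[
z\mapsto\min\{H_i(0),8u\}-\min\{H_i(\min\{z,e\}),8u\}.
\]

\begin{lemma}\label{lem:follow}
Let the reference have value at most $2u$. Suppose $p_i$ contains the term with bound $u$ and guard $e$, multiplied by a weight of at least $3$.

(a) If $y_i\le e$, then $i$ follows.

(b) If $H_i(e)\le2\eps u$ and $i$ does not follow, then $H_i(X_i)<8\eps u$.

With weight $3\Lambda$, both statements also hold if the potential charges $i$ a modified cost whose increments beyond $X_i$ are $1/\Lambda$ times her true increments.
\end{lemma}
\begin{pf}
Suppose $z=X_i<y_i-S/n$, and put $\Delta=H_i(z)-H_i(y_i)$. By optimality, $\Delta$ is at least the increase in her rounded cost from $z$ to $y_i$.

If $\Delta=0$, some plan of least value has her supply $z$. Its surplus $S'$ is at most $S$. Also $S'\le(n+3)W$, since a plan of least value has no redundant item. Raising her supply to $y_i$ adds at least $1$ and more than $S'/n$ to the surplus. This lowers the penalty at the same rounded cost, a contradiction. Hence $\Delta\ge\delta$, and
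\[
c_i(y_i)-c_i(z)\le\min\{2\Delta,2u\}.
\]
If $y_i\le e$, the term rises by at least $\min\{\Delta,6u\}$, so she prefers $y_i$ to $z$. This proves (a). If $y_i>e$ and $H_i(z)\ge8\eps u\ge4H_i(e)$, the term rises by at least $\frac34\min\{H_i(z),8u\}$, and again she prefers $y_i$. This proves (b). For the last statement, multiply the comparisons by $\Lambda$.
\end{pf}

\begin{lemma}\label{lem:real}
Consider a catalog of scale $v$. Let $R\le Z_1v$ if $g=1$, and $R\le Z_2v$ otherwise. Exclude at most three tenants, and fix supplies for the others of total cost at most $R$. Any items whose levels sum to at most $R$ can be \emph{realized}: the non-excluded tenants can add at least their total size, at an extra cost of at most the sum of their levels.
\end{lemma}
\begin{pf}
Take the items in order of decreasing level. An item of level $\tau$ has a class of at least $m(\tau)/2$ members. At most $(K+1)R/\tau+3<m(\tau)/2$ of them are excluded, already used, or at cost above $\tau/K$. Raise the supply of another member $j$ to $q_j(\tau)$.
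\end{pf}

In particular, within these limits a plan of value $\Phi$ yields real supplies that cover $W-d$ at cost at most $\Phi/\kappa$.

\subsection{Payment Menus}\label{sec:menu}

For a scale $V$ and an integer $t\in[1,Z_0]$, round all costs up to multiples of $\eps V/(2n+2)$. Let $e_i(V,t)$ be the least integer $z\ge0$ such that the participants other than $i$ can supply $W-z$ at rounded cost at most $t\eps V$. Then
\begin{equation}\label{eq:cliff}
F_i(e_i(V,t))\le t\eps V,\qquad F_i(z)\le(t-\tfrac12)\eps V\ \Longrightarrow\ z\ge e_i(V,t).
\end{equation}
Put $e_i(V)=e_i(V,1)$.

For a scale $V$ and a view, let $\Sigma_V$ consist of $1$ and all positive sizes $s(\tau,m)$ with $\tau\in[V/P^3,PV]$. The \emph{grid} $\G_V$ consists of the powers of $\beta$ in $[1,2W]$ that are within a factor $P^6$ of an element of $\Sigma_V$. It has at most $K^6$ elements, each named by a threshold (or $1$) and an offset. Let $\bar s_\tau$ be the item size in catalog $2$ of scale $V$. In catalogs of scale at most $V$, the item of level $\tau$ is at least this large.

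For each scale $V$ and each view, $p_i$ contains the following summands.

\subsubsection{Plain terms}
These have scale $V$, bound $V$ and guard $e_i(V)$. One has catalog $1$, shift $0$ and weight $3$. The others have catalog $3$ and weight $3\Lambda$, with one term for each shift in $\{0\}\cup\bigcup_{V\le V'\le PV}\G_{V'}$. By~\eqref{eq:cliff}, plain terms satisfy the condition $H_i(e)\le2\eps u$ of Lemma~\ref{lem:follow}(b).

\subsubsection{Leader terms}
One tenant may bear almost all the cost. Her choice is then governed by terms of a much smaller scale, and the others must supply what she leaves. Leader terms serve this purpose.

Let $\tau^*$ be the least level that is at least $2V$. Tenant $i$'s list of \emph{leaders} contains the other members of $C^*=C(\tau^*,N_1)$. It also contains possible winners of each first-kind lottery of this scale and view whose thresholds she certifies. To find them, try each of the at most $L+2$ states of her own cell (a color, or not a candidate). List the other members of the lottery's class in the good cells that then pass test 2, including her own cell only if she passes test 1. The whole list has at most $3N_1$ entries.

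For each leader $j$ and each shift $d\in\{0\}\cup\G_V$ there are two types of terms, all of weight $3$.

A \emph{pinned} term has scale and bound $V/P$, no catalog, and guard $e_i(V)$. There is one for each offer size $x$ of $j$. Its potential replaces $c_j$ by $0$ up to $x$ and $\infty$ beyond.

A \emph{family} $(g,v,r)$ has a catalog $g\in\{2,3\}$, a scale $v\in[V/P,V]$, and an integer $r\ge0$ with $\Gamma^r\le1/\kappa_3$. If $g=3$, we require $v\le4Z_1\eps V$. Put
\[
u=\Gamma^rv,\qquad b=\Lambda\Gamma^ru,\qquad J_\tau=4\Gamma^2+\frac{K^3\tau}{\Gamma u}.
\]
The family has a \emph{window} for each integer $\theta\ge0$ with $\max(\theta,1)\,b\le2Z_1V$. This is the potential in which $c_j$ is replaced by $(u/b)(c_j-\theta b)^+$. Write $H_i^\theta$ for its function $H_i$. The window is \emph{blocked} at $z$ if
\begin{equation}\label{eq:block}
H_i^{\theta'}(z+2\bar s_\tau)\le K^2u\quad\text{for some level }\tau\in[V/P,PV]\text{ and some }0\le\theta'\le\theta-J_\tau .
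\end{equation}
Its term has bound $u$. Its guard is the smaller of $e_i(V)$ and the first blocked position. The restrictions on $b$ and $v$ give, for every window,
\begin{equation}\label{eq:small}
u/\kappa\le\min\{V/K^2,\ v/\kappa_3^2\}.
\end{equation}

\subsubsection{Tickets}
A \emph{ramp} of length $\ell$ and height $h$ rises linearly by $h$ on an interval $[e-\ell,e]$ and is constant on both sides. We subtract its value at $0$. A \emph{ticket} of scale $V$ prescribes ramps with a common length $\ell$ and a common height $h$, which is a level. It also has a \emph{budget scale} $v$. There are two types.

A \emph{cliff ticket} has $v=V$. It names $t\le Z_0$, $\ell\in\G_V$ and $h\in[V/P^3,Z_1V]$, and gives one ramp ending at $e_i(V,t)$.

A \emph{slice ticket} names either the plain potential with catalog $1$, in which case $u=v=V$, or a family with shift $0$ whose leader is named by her position in $C^*$. Put $Y=1/\kappa$. For a family, the ticket uses only the windows in one named residue class modulo $Y$. It also names an item $(\tau_0,s)$ of the catalog by its level, with $\kappa\tau_0\le2u$, a second residue modulo $Y$, and $h\in[\tau_0,8K\tau_0]$. Its length is $\ell=2Ks$.

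For each potential used and each integer $t$ in the second residue class with $0\le t\kappa\tau_0/4\le2u$, the \emph{anchor} $a$ is the first position with $H_i(a)\le t\kappa\tau_0/4$. The ticket gives a ramp on $[a-2s,a-2s+\ell]$, provided that
\begin{equation}\label{eq:place}
a>0,\qquad a-s<e_i(V),\qquad a-2s+\ell\le e_i(v),
\end{equation}
and, for a window, that it is not blocked at $\max(0,a-s)$.

For each ticket, each level $\tau'\in[V/P^3,PV]$, each admissible $(m,w)$ and each depth, there is one lottery with class $C(\tau',m)$ in the epoch of $V$. Tickets that name a family use only the second kind. Each epoch has at most $Z_0^2/\kappa_1\le\zeta_1$ lotteries of the first kind and at most $Z_0^2N_1/\kappa_3^2\le\zeta_2$ of the second. The list of names is public. A ticket whose name refers to nothing gives no ramps.

Finally, define
\[
E(\tau,\ell,h)=\{j:\ \tau\le h\min(1,\sigma_j(\tau)/\ell)\},
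\]
which is an initial segment of the $\tau$-ranking. If $i$ wins a lottery, the ramps of its ticket are added to $p_i$, provided that
\begin{equation}\label{eq:safe}
\frac wm\,\big|E(\tau,\ell,\beta^7h)\setminus\{i\}\big|\le\frac{N^2v}{\tau}\qquad\text{for all levels }\tau\in[V/P^3,PV].
\end{equation}
All winners of a lottery certify its thresholds, so they use the same $\ell$.

\section{Implementation}\label{sec:impl}

The auction runs in three steps.
\begin{enumerate}
\item For each tenant $i$, remove her bid and compute the thresholds, the lotteries she wins, and the menu $p_i$.
\item Assign her the largest reported offer size $X_i$ that maximizes $p_i-c_i$, and pay her $p_i(X_i)$.
\item Cover any shortfall with BES.
\end{enumerate}

\begin{lemma}\label{lem:impl}
The mechanism is deterministic, truthful and individually rational, and runs in polynomial time.
\end{lemma}
\begin{pf}
The menu $p_i$ does not depend on the bid of $i$, and a true report selects her best entry. The entry $0$ has utility $0$.

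The number $P$ is polynomial in $n$, $k$ and $\log W$. Hence there are polynomially many scales, levels, terms, lotteries and ramps. Each function $H_i$ is needed only at values up to $K^2u$, which is at most $NP^2$ multiples of $\delta$. The standard knapsack dynamic program finds the largest quantity available at each such rounded cost. Adding the penalty gives all the required breakpoints of $H_i$. The same program computes $e_i(V,t)$. All numbers are rationals of polynomial length, and the lotteries require only counting.
\end{pf}

\section{Performance Analysis}\label{sec:perf}

Let $x^*$ be an optimal solution. If $\OPT=0$, then by~\eqref{eq:cliff} each $p_i$ is constant beyond $x_i^*$. So $X_i\ge x_i^*$ and $c_i(X_i)=0$, and the mechanism is optimal. From now on $\OPT\ge1$.

\subsection{Cost of the Tenants}

The first lemma shows that a short increment earns a significant payment from at most one ramp. It holds in every view, with the thresholds used in $p_i$.

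\begin{lemma}\label{lem:flat}
Fix a scale $V$. Its terms have total rise at most $Z_2V$. The ramps of one ticket are disjoint, each has height at most $Z_2v$, and their total height is at most $Z_2V$.

Let $\tau\in[V/P,PV]$, and consider an interval of length at most $2\bar s_\tau$ in every view. On this interval the terms of scale $V$ rise by at most $\tau/(2K^2)+V/\sqrt P$. If the interval meets two or more ramps of a ticket, their heights sum to at most $\tau/K$.
\end{lemma}
\begin{pf}
Over all views, leaders and shifts there are at most $N_1^2$ families. Each has at most $4Z_1V/b$ windows, and $u/b\le1/\Lambda$. The pinned terms have total rise at most $V/\sqrt P$. The ramps from one potential have total height at most $(8u/(\kappa\tau_0)+1)\,8K\tau_0\le80Ku/\kappa$. These estimates and~\eqref{eq:small} give the bounds on total rises and heights.

By~\eqref{eq:smooth}, the plain terms rise by at most $12M(\kappa_1+K^8\Lambda\kappa_3)\tau$ on the interval. If the term of window $\theta'$ rises there, then every window $\theta\ge\theta'+J_\tau$ is blocked at the left endpoint. So one family rises by at most
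\[
3(J_\tau+1)\min\{8u,4\kappa\tau\}\le K^4\tau/\Gamma .
\]
Summing proves the claim on terms.

Suppose the interval meets $x\ge2$ ramps, all from one potential. Their anchors lie within distance $2\bar s_\tau+\ell$. Compare $H_i$ just before the first anchor and at the last. By~\eqref{eq:smooth},
\[
(x-1)Y\kappa\tau_0/4\le4\kappa\tau+2(2K+1)\kappa\tau_0 .
\]
Thus $xh\le512K\tau/Y\le\tau/K$. For an interval of length $0$ the summand $4\kappa\tau$ is absent and the inequality is false. So ramps from one potential are disjoint.

Now suppose the interval meets ramps of windows $\theta>\theta'$, with anchors $a$ and $a'$. Then $a'\le a+\ell+2\bar s_\tau$, and~\eqref{eq:smooth} gives
\[
H_i^{\theta'}(\max(0,a-s)+2\bar s_\tau)\le2u+2(2K+1)\kappa\tau_0\le K^2u .
\]
Window $\theta$ is not blocked at $\max(0,a-s)$, so $Y\le\theta-\theta'<J_\tau$. This is false for the least level $\tau\ge V/P$, so these ramps are also disjoint. In general it gives $J_\tau\le2K^3\tau/(\Gamma u)$, and the interval meets ramps of at most $2J_\tau/Y$ windows. Their total height is at most $(2J_\tau/Y)\,80Ku/\kappa\le320K^4\tau/\Gamma\le\tau/K$.
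\end{pf}

\begin{lemma}\label{lem:cost}
$\sum_ic_i(X_i)\le N^5\,\OPT/2$.
\end{lemma}
\begin{pf}
The tenants with $c_i(X_i)\le\max\{Kc_i(x_i^*),\OPT/n\}$ cost at most $(K+1)\OPT$ in total. Take any other tenant. Let $\tau$ be the least level that is at least $c_i(X_i)$, and put $z=q_i(\tau/K)$. Then $x_i^*\le z<X_i<z+\beta\sigma_i(\tau)$ and
\begin{equation}\label{eq:gain}
p_i(X_i)-p_i(z)\ge(1-2/K)\tau .
\end{equation}

Put $\bar V=2\OPT/\eps$. Since $F_i(z)\le\OPT$, we have $z\ge e_i(V)$ for all $V>\bar V$. Terms of these scales contribute nothing to~\eqref{eq:gain}. A ticket contributes only if $v\le\bar V$, and hence $V\le P\bar V$. If $V>\bar V$, all its ramps begin before $z$ by~\eqref{eq:place}, so only one contributes. At most one such ticket is won. Lemma~\ref{lem:flat} therefore gives $\tau\le N^2\OPT$.

For each $\tau$, set aside the first $N^4\OPT/\tau$ tenants of the $\tau$-ranking. Those whose cost has level $\tau$ cost at most $N^4\OPT$ in total. If $i$ is not among them, her rank exceeds every quota $m(\tau)$ of scale at most $\bar V$ by more than $M$. Thus $X_i-z\le2\bar s_\tau$ for all these scales and all views.

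Scales below $\tau/(2NK)$ contribute at most $\tau/K$ to~\eqref{eq:gain}. There are at most $L+1$ other scales $V\le\bar V$, and they satisfy $\eps V/(2n)\le\tau\le PV$. By Lemma~\ref{lem:flat}, their terms contribute at most $\tau/K$. The scales in $[\tau/(2NK),P\bar V]$ lie in two adjacent epochs, so at most one ticket remains.

This ticket must contribute at least $(1-4/K)\tau$. By Lemma~\ref{lem:flat} it does so through a single ramp, which pays at most $\beta h\min(1,\sigma_i(\tau)/\ell)$. Hence $i\in E(\tau,\ell,\beta^7h)$. The level $\tau$ is covered by~\eqref{eq:safe}. So by Lemma~\ref{lem:lottery}(a), this lottery has at most $Z_2(N^2\bar V/\tau+2)$ such winners.

At most $4\zeta_2$ lotteries are relevant for a given $\tau$, so their winners of level $\tau$ cost at most $N^4\OPT$. Summing over fewer than $K^2$ levels completes the proof.
\end{pf}

\subsection{Cost of the Backup Storage}

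Fix the scale $V$ with $V/2<\OPT\le V$, and fix a view that is stable on $[V/P^8,P^8V]$. Everything below uses this view, so all menus use the same thresholds.

Call a reference \emph{fulfilled} if its value is at most $2V$, all tenants follow it, and
\[
\sum_{i=1}^n(X_i-y_i)^+\ge Q+d .
\]
The tenants then fall below their reference supplies by at most $S$ in total, so $y_0+\sum_iX_i\ge W$. Hence the mechanism spends at most $\alpha y_0\le2V$ on BES. We will show that some reference is fulfilled.

The next lemma selects a suitable lottery. Put $Z_*=Z_1$ for catalog $1$ and $Z_*=Z_2$ otherwise.

\begin{lemma}\label{lem:select}
Let $(\tau_0,s)$ be an item in a catalog of scale $v\in[V/P,V]$, with $v=V$ if $g=1$. Let $\ell>0$, and let $h_0$ be a level with $\tau_0\max(1,\ell/s)\le h_0\le Z_2v$. There are levels $h\in[h_0,2h_0]$ and $\tau'\in[V/P^3,h]$ and an admissible pair $(m,w)$ such that~\eqref{eq:safe} holds for every tenant and
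\[
w/Z\ge Z_*^2\max(1,v/\tau'),\qquad s(\tau',m)\ge\ell\tau'/h .
\]
The pair is of the first kind exactly when $g=1$ and $\tau'\ge V/4$.

Moreover, let $i\in C(\tau',m)$ have a ramp of height $h$ on $[e-\ell,e]$ in her menu, and let $c_i(x)\le\tau'/K$.

(a) If $(1-2/K)\ell\le e-x\le\ell$, then $X_i\ge x+\ell\tau'/(Kh)$.

(b) If $\ell\le e-x\le\sigma_i(\tau')$, then $X_i>e-\ell$ and $c_i(e)\le\tau'$.
\end{lemma}
\begin{pf}
Let $\mu(\eta)$ be the maximum of $|E(\tau,\ell,\eta)|/m(\tau)$ over levels $\tau\in[V/P^3,PV]$. Then $\mu(h_0)\ge1/2$ and $\mu\le n$. So for some $\eta=\beta^{11a}h_0$ with $0\le a<L$ we have $\mu(\beta^{11}\eta)\le2\mu(\eta)$. Put $h=\beta^4\eta$. Let $\tau'$ attain $\mu(\eta)$, and put $n'=|E(\tau',\ell,\eta)|\ge m(\tau')/2$.

Choose the kind as stated. For the second kind, let $w$ be the largest power of $Z_2^4$ that is at most $m(\tau')/Z_2^{20}$. For either kind, $w\le m(\tau')/Z^{20}$ and the stated lower bound on $w$ holds. Choose the largest admissible $m\le n'/2$, so that $m\ge n'/(2Z^8)$. As $m+M\le n'$, we have $C(\tau',m)\subseteq E(\tau',\ell,\eta)$ and $s(\tau',m)\ge\ell\tau'/h$.

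The left side of~\eqref{eq:safe} is at most $4Z^8w\,m(\tau)/m(\tau')\le m(\tau)$. It vanishes unless $\tau\le\beta^7h\le4Z_2v$, and in that case $m(\tau)\le N^2v/\tau$.

Now $q_i(\tau')\ge x+\sigma_i(\tau')$. In case (a), the ramp rises from $x$ to $q_i(\tau')$ by at least $(1-2/K)\beta^4\tau'\ge(1+1/K)\tau'$. From any $z<x+\ell\tau'/(Kh)$ it therefore rises by more than $\tau'$, so $X_i\ne z$. In case (b), $e\le q_i(\tau')$, and the ramp rises by $h>\tau'$ from any $z\le e-\ell$ to $e$.
\end{pf}

We next treat the case in which one tenant does almost all the work.

\begin{lemma}\label{lem:leader}
Let $j$ be on every other tenant's list of leaders of scale $V$, and let $d\in\{0\}\cup\G_V$. Suppose some $x\le X_j$ has $c_j(x)\le Z_1V$ and $F_j(x+d)\le Z_1\eps V$. Then some pinned potential or window for $(j,d)$, with bound $u$, has a reference of value at most $2u$ that all tenants follow. For $i\ne j$ we have $y_i<e_i(V)$, and if the potential is a window, it is not blocked at $y_i$.
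\end{lemma}
\begin{pf}
Any pinned or window reference of value at most $2u$ has $y_i<e_i(V)$ for $i\ne j$. Otherwise $\OPT\le2u+\eps V<V/2$.

Among the offer sizes $x\le X_j$ with $F_j(x+d)\le Z_1\eps V$, choose one that minimizes $c_j(x)+20\Lambda F_j(x+d)$. Then $c_j(x)\le2Z_1V$. Put $f=F_j(x+d)$. If $f\le V/P$, the potential pinned at $x$ has value at most $2V/P$. Tenant $j$ follows because $y_j\le x$, and the others follow by Lemma~\ref{lem:follow}(a).

Assume $f>V/P$. Call a window \emph{served} if its reference has value at most $2u$, $\theta b\le c_j(X_j)$, and $j$ follows.

\emph{A served window exists.} Take the family $(3,v,0)$ with $v\in[2f,4f)$, and put $\theta=\lfloor c_j(x)/b\rfloor$. The value is at most $v+f+\eps v\le2v$. The function $H_j$ of this window is that of a plain term of scale $v$ and weight $3\Lambda$ in $p_j$. If $j$ did not follow, Lemmas~\ref{lem:follow}(b) and~\ref{lem:real} would give $F_j(X_j+d)\le8\eps v/\kappa_3\le f/2$. Also $c_j(X_j)\le c_j(y_j)\le(\theta+2)b\le c_j(x)+8\Lambda f$. This contradicts the choice of $x$.

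\emph{A served window with the largest $u$ is not blocked at any $y_i$.} Suppose~\eqref{eq:block} holds at $y_i$, with $\tau$ and $\theta'$. Take the plan that witnesses it and let $i$ supply $y_i$. The result falls short by at most $2\bar s_\tau$. The leader's true cost is at most $(\theta'+K^2)b$, and the other rounded costs and prices sum to at most $(K^2+2)u$. We turn it into a plan for another family.
\begin{itemize}
\item If $\tau\le\Gamma u/(8\kappa)$ and $\Gamma^r<1/\kappa_3$, add two items of level $\tau$ and use the family $(g,v,r+1)$.
\item If $\tau\le\Gamma u/(8\kappa)$ and $\Gamma^r=1/\kappa_3$, add the same items and realize all items, excluding $j$. Use the family $(2,\Gamma u/\kappa,0)$.
\item If $\tau>\Gamma u/(8\kappa)$, realize the old items, excluding $j$. The participants other than $j$ then cost at most $12K^2\tau/\Gamma$. Use the family $(2,v',0)$ with $v'\in[16K^2\tau/\Gamma,32K^2\tau/\Gamma)$, and add two of its items of level $\tau$.
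\end{itemize}
Let $u',b'$ be the new parameters. In each case $u'>u$, and the new plan has value at most $2u'$ apart from the leader. We have $b'/b\le\Gamma^2$ in the first two cases and $b'/b\le32K^2\tau/(\Gamma u)$ in the third. Hence $K^2+3b'/b<J_\tau$.

Put $\theta''=\lceil(\theta'+K^2)b/b'\rceil$. Then
\[
(\theta''+2)b'<\theta b\le\min\{c_j(X_j),2Z_1V\}.
\]
So the new family has scale at most $V$ and has a window $\theta''$. This window charges the leader nothing for our plan, so its reference has value at most $2u'$. In that reference the leader's true cost is at most $(\theta''+2)b'<c_j(X_j)$, so she follows. The new window is served, contradicting the maximality of $u$.

Lemma~\ref{lem:follow}(a) now shows that all other tenants follow the served window with the largest $u$.
\end{pf}

If a reference uses items, its \emph{main item} $(\tau_0,s)$ is one whose copies have the largest total size. The main item satisfies
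\begin{equation}\label{eq:main}
\kappa\tau_0\le2u,\qquad Q\le\frac{2K^2us}{\kappa\tau_0}.
\end{equation}

\begin{lemma}\label{lem:slice}
Let a reference use items and be followed by all tenants. It is fulfilled in each of these cases:

(a) it belongs to the plain potential of scale $V$ with catalog $1$, and $D(2\eps V)>4Ks$;

(b) it belongs to a window given by Lemma~\ref{lem:leader} with $j\in C^*$ and $d=0$.
\end{lemma}
\begin{pf}
Let $\Phi\le2u$ be its value. Choose an integer $t$ with $t\kappa\tau_0/4\in[\Phi-\kappa\tau_0,\Phi-\kappa\tau_0/2]$. Apply Lemma~\ref{lem:select} with $\ell=2Ks$ and the least level $h_0\ge2K\tau_0$, so that $\tau'\le h\le8K\tau_0$. Consider the slice ticket with this potential, item and height, and with the residue of $t$. By Lemma~\ref{lem:lottery}(b), one of its lotteries has at least $Z_*^2\max(1,v/\tau')$ winners in $C(\tau',m)$.

Discard winners whose rounded reference cost exceeds $\min\{\kappa\tau_0/4,\tau'/K\}$. There are at most $64Ku/(\kappa\tau')$ of them. In case (b), also discard the at most $2N_1$ members of $C^*$. All other winners identify the same leader.

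For a remaining winner, $H_i(y_i)\ge\Phi-\kappa\tau_0/4$ and $H_i(y_i+s)\le\Phi-\kappa\tau_0$. So her anchor for $t$ lies in $(y_i,y_i+s]$. The corresponding ramp ends at some $e$ with $\ell-2s\le e-y_i\le\ell$. The only placement condition that can fail is $e\le e_i(v)$, and its failure implies
\begin{equation}\label{eq:fail}
F_i(y_i+\ell)\le\eps v .
\end{equation}

In case (b) this is impossible. Take the completion in~\eqref{eq:fail}, let $i$ supply $y_i$, and realize $2K$ copies of the main item. This covers $W$ at cost at most $5Ku/\kappa$, which is less than $\OPT$ by~\eqref{eq:small}.

In case (a), \eqref{eq:fail} and $D(2\eps V)>2\ell$ give $y_i-q_i(\eps V)>\ell$. Suppose two such tenants $i,i'$ have reference cost at most $V/5$. In the completion for $i$, let $i$ supply $y_i$ and raise $i'$ to $y_{i'}$. This covers $W$ at cost at most $2V/5+\eps V<\OPT$, a contradiction. So at most $11$ tenants satisfy~\eqref{eq:fail}. Discard them too.

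More than $8K^3u/(\kappa\tau')$ winners remain. By Lemma~\ref{lem:select}(a), each exceeds $y_i$ by at least $s\tau'/(4K\tau_0)$. By~\eqref{eq:main}, the total excess is at least $Q$.
\end{pf}

In the remaining case, very cheap supply comes so close to $W$ that the slice ramps may not fit. Here we use cliff tickets.

\begin{lemma}\label{lem:cliff}
Suppose catalog $1$ of scale $V$ has an item $(\tau_0,s)$ with $\kappa_1\tau_0\le2V$ and $D(2\eps V)\le4Ks$. Then some reference is fulfilled.
\end{lemma}
\begin{pf}
Put $D_t=D(t\eps V)$, so that $4Ks\ge D_2\ge\dots\ge D_{Z_0}\ge1$. Call an interval $[\beta^a,\beta^{a+1})$ with $a\ge0$ \emph{near} if it has a point within a factor $P^5$ of an element of $\Sigma_V$. The near intervals and the gaps they leave divide $[1,\infty)$ into at most $2K^6$ parts. So for some $t$, the numbers $D_{t-1}$ and $D_{t+1}$ lie in the same part.

If this part is a near interval $[\beta^a,\beta^{a+1})$, put $d=\beta^{a+1}$. If it is a gap, let $s^-$ be the largest element of $\Sigma_V$ below it, and choose a power $d$ of $\beta$ in $[P^5s^-/8,P^5s^-/4]$. In the second case $4d\le D_{t+1}$. In both cases $d\in\G_V$ and $d\le8Ks$.

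Apply Lemma~\ref{lem:select} with $\ell=d$ and the least level $h_0\ge8K\tau_0$. Then $h\le Z_1V$. A lottery for the cliff ticket $(t,d,h)$ has at least $Z_1^2\max(1,V/\tau')$ winners in $C(\tau',m)$.

Put $\xi=\min\{\eps V,\tau'/K\}$ and $e_i=e_i(V,t)$. Fix a solution attaining $D_{t-1}$, and discard the winners whose cost in it exceeds $\xi$. There are at most $Z_0K\max(1,V/\tau')$ of them. By~\eqref{eq:cliff}, the others satisfy
\begin{equation}\label{eq:dist}
D_{t+1}\le e_i-q_i(\eps V)\le e_i-q_i(\xi)\le D_{t-1}.
\end{equation}

\emph{Case 1: a near interval.} Take the plain potential with scale $v=Z_0\eps V$, catalog $3$ and shift $d$. Since $d\ge D_{t-1}$, its reference has value at most $2v$. No $y_i$ reaches $e_i(v)$, since otherwise $\OPT\le3v$. So all tenants follow. Realizing each item twice covers $W-d+Q$ at cost at most $4v/\kappa_3<\OPT$. Hence $Q<d$.

Discard the at most $2Z_0K\max(1,V/\tau')$ winners whose reference cost exceeds $\xi$. More than $2Kh/\tau'$ winners remain. By~\eqref{eq:dist} and Lemma~\ref{lem:select}(a) with $x=q_i(\xi)\ge y_i$, each exceeds $y_i$ by at least $d\tau'/(Kh)$. The total excess is at least $2d>Q+d$, so the reference is fulfilled.

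\emph{Case 2: a gap.} We have $s(\tau',m)\ge d\tau'/h\ge d/P^4>s^-$. This size belongs to $\Sigma_V$, so it lies above the gap and exceeds $D_{t-1}$. By~\eqref{eq:dist} and Lemma~\ref{lem:select}(b), each remaining winner satisfies
\[
X_i>e_i-d,\qquad c_i(e_i)\le\tau',\qquad f_i:=F_i(X_i+d)\le t\eps V .
\]
There are at least $Z_1$ such winners. Since $\OPT\le\tau'+t\eps V$, we have $\tau'\ge V/4$. So the lottery is of the first kind. Its winners in good cells are therefore on every other tenant's list of leaders.

Let $j$ be a remaining winner with the largest $f_j$. Apply Lemma~\ref{lem:leader} with $x=\min\{X_j,e_j\}$, and put $\kappa=\kappa_3$ if the resulting potential is pinned. Its reference remains a plan when $y_j$ is replaced by $X_j\ge y_j-S/n$. Realizing its items gives $f_j\le2u/\kappa$.

Choose another remaining winner $i$ and a completion attaining $f_i$. Choose a third, $i'$, whose cost in this completion is at most $\eps V$. This is possible because at most $Z_0$ tenants cost more. We claim that $i$ or $i'$ exceeds her reference supply by at least $Q+d$, which makes the reference fulfilled.

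Suppose not. In the completion, let $i$ and $i'$ supply $y_i$ and $y_{i'}$. Then realize each item of the reference twice, excluding these two tenants. By~\eqref{eq:dist}, the total supply is at least
\[
(W-d-X_i)+y_i+\big(y_{i'}-q_{i'}(\eps V)\big)+2Q\ >\ W-3d+X_{i'}-q_{i'}(\eps V)\ \ge\ W-4d+D_{t+1}\ \ge\ W .
\]
The cost is at most $f_i+2u+4u/\kappa\le8u/\kappa<\OPT$, a contradiction.
\end{pf}

\subsection{Approximation Ratio}

\noindent\emph{Proof of Theorem~\ref{thm:main}.}
Consider the reference of the plain potential with scale $V$ and catalog $1$. Its value is at most $2V$.

Suppose all tenants follow it. If it uses no items, it is fulfilled. Otherwise Lemma~\ref{lem:slice}(a) or Lemma~\ref{lem:cliff}, applied to its main item, gives a fulfilled reference.

Suppose instead that some $j$ does not follow. By Lemmas~\ref{lem:follow} and~\ref{lem:real}, $y_j>e_j(V)$ and $F_j(X_j)\le8\eps V/\kappa_1\le Z_1\eps V$. Moreover $c_j(X_j)\le c_j(y_j)\le2V$ and $c_j(y_j)\ge\OPT-\eps V\ge V/3$.

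We claim that $j\in C^*$. Otherwise $\sigma_j(\tau^*)\le s_{\tau^*}$, and we could lower her supply to $q_j(\tau^*/K)$ and add two items of level $\tau^*$. This would reduce the value by at least $V/3-3V/K-12\kappa_1V-\eps V>0$, which is impossible.

So Lemma~\ref{lem:leader} applies to $j$ with $d=0$. The resulting reference is fulfilled, directly if it uses no items and by Lemma~\ref{lem:slice}(b) otherwise.

In every case BES costs at most $2V\le4\OPT$. With Lemma~\ref{lem:cost}, the social cost is at most $N^5\OPT=L^{O(1)}\OPT$. Lemma~\ref{lem:impl} gives the remaining assertions.\hfill$\Box$

\section{Related Works}\label{sec:rw}

The closest work on demand response is that of Zhang et al.~\cite{zhang} and Chen et al.~\cite{chen}, both for one offer per tenant. The FPTAS of~\cite{chen} builds on the monotone rounding of Briest, Krysta and V\"ocking~\cite{bkv}.

Selling identical items to multi-minded bidders is better understood than buying them. Dobzinski and Nisan~\cite{dn} gave a deterministic truthful PTAS for $k$-minded bidders. Dobzinski and Dughmi~\cite{dd} gave an FPTAS that is truthful in expectation, and V\"ocking~\cite{v} gave a universally truthful approximation scheme. V\"ocking's scheme favors quantities divisible by high powers of two and uses consensus estimates in the sense of Goldberg and Hartline~\cite{gh}. Lemma~\ref{lem:view} applies both ideas to order statistics.

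For covering problems, the reduction of Dughmi and Roughgarden~\cite{dr} has an additive error, and they explain why restricting the range does not give multiplicative guarantees. Minooei and Swamy~\cite{ms} gave truthful mechanisms for multidimensional facility location and vertex cover. Like ours, their threshold mechanisms quote prices computed from the other bids and may buy more than is needed.

Aggarwal et al.~\cite{afghis} introduced hat puzzles to derandomize revenue-maximizing auctions, and Ben-Zwi, Newman and Wolfovitz~\cite{bnw} developed the method further. Their general constructions are not computationally efficient, and their efficient ones treat particular auctions. We take from them the idea of replacing a bidder's random coins by a function of the other bids. Lemma~\ref{lem:lottery} does this in polynomial time for overlapping classes with different sampling rates.

\section{Conclusions}\label{sec:conc}

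Emergency demand response with explicitly listed multi-minded bids admits a deterministic truthful polynomial-time mechanism with a polylogarithmic approximation ratio. The guarantee is asymptotic. We did not optimize the exponents, and the construction is not practical as it stands. We have not shown that the ratio must grow, and the main remaining question is whether a constant ratio is possible.

\end{document}
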